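# Online Sharp-Calibrated Forecasting: A Minimax Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive intervals should be as narrow as possible while remaining calibrated. Sinaga et al. (2026) turn this principle into a constrained online problem for selecting Gaussian process (GP) hyperparameters in Bayesian optimization (BO). They bound the sharpness gap to the true kernel by $\tilde O(\sqrt T)$ in a well-specified model. We determine the minimax cost of the principle on arbitrary bounded data, against the sharpest of $N$ models that is calibrated in hindsight. The result covers every well-posed pair of a smooth sharpness measure and a monotone penalty on standardized residuals, and exactly three rates occur. For log-width and a $p$-th moment penalty with $p>1$, the cost is $\Theta(\log N)$, independently of the horizon, and a deterministic algorithm attains it with no calibration violation. For log-width and $p\le 1$, the cost is $\Theta(\sqrt{T\log N})$. For every other pair it is $\Theta(T)$. For GP hyperparameters, this gives a logarithmic gap to the constrained optimum under any acquisition rule.

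## 1 Introduction

A sequential experiment is steered by the uncertainty of its surrogate model. In BO this uncertainty depends on hyperparameters, which must be learned from the same adaptively collected data. The accepted goal for such forecasts is to maximize *sharpness* subject to *calibration* [2].

Sinaga, Martinelli, Turpeinen and Kaski [1] make this goal an online learning problem with a long-term constraint. Its natural benchmark is the sharpest model, or mixture of models, that turns out to be calibrated. They formulate this benchmark, but their guarantee for OSCBO compares with the true kernel of a correctly specified family. There is a known obstacle to doing more: for general losses and constraints, the best feasible decision in hindsight cannot be matched online [3].

This leaves the basic question open. *For which notions of sharpness and calibration can the principle be followed online without trusting any model, and at what cost?*

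We answer it for interval forecasts. The cost below is the excess cumulative sharpness plus the cumulative calibration violation.

| Sharpness of half-width $w$ | Penalty on standardized residual $z$ | Minimax cost |
|---|---|---|
| $\log w$ | $z^p$, $p>1$ | $\Theta(\log N)$ |
| $\log w$ | $z^p$, $0<p\le1$ | $\Theta(\sqrt{T\log N})$ |
| any other well-posed pair | | $\Theta(T)$ |

The two criteria used in [1], with $p=2$ and $p=1$, thus belong to the only family for which the problem can be solved. They lie on opposite sides of a phase transition.

**Contributions.**

- **Conceptual**: Sublinear cost requires the price of calibration to be the same for every data distribution. This property singles out the log–power criteria (Section 4).
- **Methodological**: Budget-Paced Aggregation (BPA) removes the calibration constraint by an exact change of variables. It needs no dual learner and no feasibility margin (Section 5).
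- **Theoretical**: We prove the trichotomy (Theorem 6.2). We deduce guaranteed coverage, a logarithmic gap for GP hyperparameters, and a BO regret bound without the $T^{3/4}$ term of [1] (Section 6.3).

## 2 Related Work

**Online learning with long-term constraints.** Mannor, Tsitsiklis and Yu [3] show that the hindsight benchmark is unattainable in general, and that its convex relaxation is attainable with sublinear error. Castiglioni et al. [4], on whom OSCBO builds, secure a constant fraction of the optimal reward against an adversary. Other work requires the comparator to be feasible in every round [5]. We keep the unrelaxed benchmark.

**Calibration and efficiency on arbitrary sequences.** Adaptive conformal inference [6] controls coverage but does not bound width. Recalibration methods [8, 9, 10] combine calibration with small regret in a proper score, whereas our objective is sharpness itself. The closest result is due to Srinivas [7]: approximating the length of the best fixed interval forces extra miscoverage. The impossibility for the single pair (length, coverage) is essentially hers. We classify all well-posed pairs and find their rates.

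**BO with unknown hyperparameters.** Existing regret bounds use lengthscale schedules [11], regret balancing [12], or maximum likelihood under a Matérn prior [13]. Each assumes that the model family contains the truth. Our forecasting guarantees do not.

**Borrowed techniques.** The two-phase adversary follows [3], and the exponential weights analysis is standard [14]. One step of the classification is a version of Osband's principle for scoring functions [15]. For $p=2$, our Lagrangian is the Dawid–Sebastiani score [16]. Spreading the remaining budget evenly is familiar from revenue management [17], and the function $h$ in Section 5 is Owen's pseudo-logarithm [18].

## 3 Preliminaries

### 3.1 Sharpness and Calibration of Interval Forecasts

The horizon $T\ge2$ is known. In round $t$, each model $i\in[N]$ announces a center $m_t^i\in\mathbb R$ and a half-width $w_t^i>0$. The forecaster then announces its own $(m_t,w_t)$, possibly at random, and $y_t$ is revealed.

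A *criterion* is a pair $(S,\varphi)$ of a sharpness measure and a calibration penalty. The forecaster's calibration violation is

$$V_T=\sum_{t=1}^T\Big[\varphi\Big(\frac{|y_t-m_t|}{w_t}\Big)-1\Big].$$

Define $V_T^i$ in the same way for model $i$, and call the model *calibrated* if $V_T^i\le0$. The sharpness gap is

$$G_T=\sum_{t=1}^T S(w_t)-\min_{i:\,V_T^i\le0}\ \sum_{t=1}^T S(w_t^i),$$

with $G_T=-\infty$ if no model is calibrated. Coverage at level $1-\alpha$ corresponds to $\varphi(z)=\alpha^{-1}\mathbf 1\{z>1\}$.

**Assumption 3.1 (well-posed criterion).** The function $S$ is $C^2$ on $(0,\infty)$ with $S'>0$. The function $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing, with $\varphi(0+)=0$ and $\varphi(\infty)>1$. For all $\varepsilon,r>0$,

$$\inf_{w>0}\{S(w)+\varepsilon\varphi(r/w)\}>-\infty. \tag{1}$$

We impose this assumption throughout. Condition (1) says that shrinking an interval to a point is not infinitely profitable. It holds whenever $S$ is bounded below, and for $S=\log$ whenever $\varphi(z)/\log z\to\infty$. It excludes log-width paired with coverage, where a single miss buys arbitrarily good sharpness.

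A criterion is *log–power with exponent $p>0$* if $S(w)=a\log w+b$ and $\varphi(z)=cz^p$ with $a,c>0$. After rescaling we may take $S=\log$ and $\varphi(z)=z^p$.

### 3.2 Minimax Cost

A sequence is *$K$-bounded* if $|y_t|,|m_t^i|\le K$ and $w_t^i\in[1/K,K]$ for all $t$ and $i$. The forecaster's own announcements are unrestricted. With $x^+=\max\{x,0\}$, the minimax cost is

$$\mathcal C_T(N,K)=\inf_{\text{forecasters}}\ \sup_{K\text{-bounded sequences}}\ \mathbb E\big[G_T^++V_T^+\big].$$

### 3.3 GP Surrogates as Models

In BO we observe $y_t=f(x_t)+\epsilon_t$ and incur regret $R_T=\sum_t(\max f-f(x_t))$. Consider kernels $k_\theta\le1$, $\theta\in\Theta$, with noise parameter $\sigma^2$, posterior means $\mu_{t-1}(\cdot;\theta)$ and posterior variances $\sigma^2_{t-1}(\cdot;\theta)$. For an exploration scale $\beta_t\ge1$, hyperparameter $\theta$ announces

$$m_t^\theta=\mu_{t-1}(x_t;\theta),\qquad w_t^\theta=\beta_t^{1/2}\big(\sigma^2+\sigma_{t-1}^2(x_t;\theta)\big)^{1/2}. \tag{2}$$

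The sharpness loss of [1] is a fixed multiple of $\log w_t^\theta$ plus a term that does not depend on $\theta$. Its calibration constraint is $\varphi(z)=z^p$. In our units, the constrained optimum of [1, Section 3.3] is

$$\mathrm{OPT}_T=\inf_{\xi}\Big\{\mathbb E_{\theta\sim\xi}\sum_t\log w_t^\theta\ :\ \mathbb E_{\theta\sim\xi}V_T^\theta\le0\Big\},$$

where $\xi$ ranges over distributions on $\Theta$. The maximum information gain $\gamma_T(\theta)$ bounds $\frac12\sum_t\log(1+\sigma^{-2}\sigma_{t-1}^2(x_t;\theta))$ along every trajectory [19, Lemma 5.3].

## 4 A Pricing Lens on Sharpness and Calibration

Calibration gives the forecaster a total penalty budget of $T$, and narrow intervals spend it. We ask how much sharpness one unit of budget buys.

Let $\mathcal P$ be the set of smooth, compactly supported probability densities on $\mathbb R$. For $P\in\mathcal P$ and $\lambda>0$, put

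$$v_P(m,w)=\mathbb E_{Y\sim P}\,\varphi\Big(\frac{|Y-m|}{w}\Big)-1,\qquad g_P(\lambda)=\inf_{m,w}\{S(w)+\lambda v_P(m,w)\}.$$

**Lemma 4.1.** The function $g_P$ is finite and concave, and has a unique maximizer $\lambda(P)\in(0,\infty)$. The map $P\mapsto\lambda(P)$ is continuous along line segments in $\mathcal P$.

We call $\lambda(P)$ the *price of calibration*. For $S(w)=w$ and $\varphi(z)=z$, it equals $\min_m\mathbb E|Y-m|$. For $S=\log$ and $\varphi(z)=z^p$, it equals $1/p$ for every $P$.

**Proposition 4.2.** If the price is not constant on $\mathcal P$, there are $K_0,c>0$ such that $\mathcal C_T(2,K_0)\ge cT$ for all large $T$.

*Proof sketch.* Draw the first half of the data at an intermediate price. The forecaster should save budget if the price will rise and overspend if it will fall. Each of the two models follows one of these plans. Details are in Appendix A.2.

**Theorem 4.3 (rigidity).** If the price is constant on $\mathcal P$, the criterion is log–power.

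*Proof sketch.* At a constant price, every $P$ has an optimal interval that is exactly calibrated. Its two parameters then solve three equations. A dimension count makes these equations linearly dependent, which yields a differential equation for $\varphi$. Details are in Appendix A.3.

## 5 Budget-Paced Aggregation

We now take $S=\log$ and $\varphi(z)=z^p$. Write $\zeta_t^i=(|y_t-m_t^i|/w_t^i)^p$, and let $Z\ge1$ be a known bound on these numbers. On $K$-bounded sequences, $Z=(2K^2)^p$ works. Let $n_t=T-t+1$ be the number of remaining rounds.

### 5.1 Removing the Constraint

Let $B_t$ be the unspent budget, so that $B_1=T$ and $B_{t+1}=B_t-(|y_t-m_t|/w_t)^p$. The forecaster chooses a *radius* $\rho_t$ and announces $w_t=\rho_tB_t^{-1/p}$. Define

$$\ell_t(m,\rho)=p\log\rho-(n_t-1)\log\Big(1-\frac{|y_t-m|^p}{\rho^p}\Big).$$

**Lemma 5.1.** If $|y_t-m_t|<\rho_t$ for all $t$, then $V_T<0$ and

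$$p\sum_t\log w_t=\sum_t\ell_t(m_t,\rho_t)-T\log T.$$

*Proof.* We have $B_{t+1}=B_t(1-|y_t-m_t|^p/\rho_t^p)>0$, and $V_T=-B_{T+1}$. In $\sum_{t\le T}\log B_t$, the factor from round $s$ appears $n_s-1$ times. ∎

### 5.2 Proposals and Aggregation

It remains to minimize the unconstrained loss $\ell_t$. Model $i$ proposes the center $m_t^i$ and the radius $w_t^iD_t^{1/p}$, for two schedules $D_t$. Put

$$h(x)=\begin{cases}\log x,&x\ge1,\\ (x-1)-\tfrac12(x-1)^2,&x\le1,\end{cases}\qquad b_1^i=T+2Z,\quad b_{t+1}^i=\max\{b_t^i-\zeta_t^i,\,2Z\}.$$

The *even* schedule is $D_t=n_t+2Z$. The *tracking* schedule is $D_t=n_t/h'(b_t^i/n_t)$, which equals the model's own padded budget $b_t^i$ unless the model has overspent. Since $1/h'(x)\ge\max\{x,1/2\}$ for $x>0$, every proposal $(m_t^j,\rho_t^j)$ satisfies

$$\frac{|y_t-m_t^j|^p}{(\rho_t^j)^p}\le\min\Big\{\frac12,\frac{2Z}{n_t}\Big\}. \tag{3}$$

**Algorithm 1 (BPA).** The inputs are $T,p,Z$ and a learning rate $\eta$. Use all $2N$ proposals if $p>1$, and the $N$ even proposals if $p\le1$. In round $t$:

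1. Set the probability weights $\pi_t^j\propto\exp\big(-\eta\sum_{s<t}\ell_s(m_s^j,\rho_s^j)\big)$.
2. If $p>1$, define $(m_t,\rho_t)$ by
$$\frac1{\rho_t}=\sum_j\frac{\pi_t^j}{\rho_t^j},\qquad\frac{m_t}{\rho_t}=\sum_j\frac{\pi_t^jm_t^j}{\rho_t^j}.$$
If $p\le1$, draw one proposal from $\pi_t$.
3. Announce $m_t$ and $w_t=\rho_tB_t^{-1/p}$. Observe $y_t$ and update the budgets.

Each round takes $O(N)$ operations.

## 6 Theoretical Analysis

We first analyze BPA, then state the classification, and finally return to coverage and BO.

### 6.1 Guarantees for Sharpness and Calibration

**Theorem 6.1.** On every sequence with $\zeta_t^i\le Z$, BPA satisfies $V_T<0$. For $p>1$, let $\kappa=1+2Z/(p-1)$ and $\eta=1/(p\kappa)$. Then

$$G_T\le\kappa\log(2N)+30Z^3, \tag{4}$$

and for every model $i$, calibrated or not,

$$\sum_t\log w_t\le\sum_t\log w_t^i+\frac{V_T^i}{p}+\kappa\log(2N)+6Z^2(1+\log T). \tag{5}$$

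For $p\le1$ and $N\ge2$, a suitable $\eta$ gives $\mathbb E\,G_T^+\le C_{p,K}\sqrt{T\log N}$ on $K$-bounded sequences.

*Proof sketch.* For $p>1$, the loss $\ell_t$ is exp-concave in $(1/\rho,m/\rho)$ on the region (3). The tracking proposal of a calibrated model loses only $O(n_t^{-3/2})$ per round against that model, which is summable. Details are in Appendix A.4.

### 6.2 The Trichotomy

**Theorem 6.2 (main result).** For every criterion satisfying Assumption 3.1 there is $K_0$ with the following property. For all $K\ge K_0$, all $N\ge2$, and all sufficiently large $T$,

$$\mathcal C_T(N,K)\asymp\begin{cases}\log N&\text{if the criterion is log–power with }p>1,\\ \sqrt{T\log N}&\text{if the criterion is log–power with }p\le1,\\ T&\text{otherwise.}\end{cases}$$

The implied constants depend only on $S$, $\varphi$ and $K$. The upper bounds hold for every $T$ and are attained with $V_T\le0$ surely.

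*Proof sketch.* Section 4 gives the third line, and Theorem 6.1 gives the first two upper bounds. Two-point outcome distributions give the remaining lower bounds. Details are in Appendix A.5.

### 6.3 Coverage, GP Hyperparameters and BO Regret

Theorem 6.2 rules out matching every model that merely has the right coverage. Coverage can still be guaranteed at a small price against models with calibrated moments.

**Corollary 6.3.** Suppose the models issue Gaussian forecasts with standard deviations $s_t^i$ and have a known bound on their standardized residuals. There is a forecaster that covers more than 95% of the outcomes on every such sequence and has the following property. If the standardized residuals of model $i$ have empirical sixth moment at most $15(1+\varepsilon)$, then the forecaster's geometric-mean width is at most

$$1.33\,\exp\big(\varepsilon/6+O(T^{-1}\log(NT))\big)$$

times that of the model's nominal 95% intervals. The number 15 is the Gaussian sixth moment.

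*Proof.* Run BPA with $p=6$ and $w_t^i=15^{1/6}s_t^i$, and report $m_t\pm20^{1/6}w_t$. A miss costs more than 20 units of budget, so there are fewer than $T/20$ misses. The width bound follows from (5) and $300^{1/6}/1.959<1.33$. ∎

**Theorem 6.4.** Let $\Theta_0$ be a $T^{-4}$-net of $\Theta$ in the metric $\sup|k_\theta-k_{\theta'}|$, and let $N=|\Theta_0|$.

**(a)** Let $p>1$ and $|y_t|\le Y$. Run BPA on the models (2) for $\theta\in\Theta_0$, with centers clipped to $[-Y,Y]$. For all queries and observations,

$$V_T<0,\qquad\sum_t\log w_t\le\mathrm{OPT}_T+C_{p,Y,\sigma}\log(NT).$$

**(b)** Let $p=2$ and $\delta\in(0,1/3)$, and let the noise be conditionally $R$-sub-Gaussian. Take $\beta_t\equiv\beta\ge4(R/\sigma)^2\log(2T/\delta)$ such that, with probability at least $1-\delta$,

$$|f(x)-\mu_{t-1}(x;\theta)|\le\beta^{1/2}\sigma_{t-1}(x;\theta)\quad\text{for all }t\le T,\ x,\ \theta\in\Theta_0. \tag{6}$$

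Run BPA with $Z=4$, unclipped centers and only the even proposals. Query a maximizer of

$$\sum_\theta\pi_t^\theta\big[\mu_{t-1}(x;\theta)+\beta^{1/2}\sigma_{t-1}(x;\theta)\big].$$

Then, with probability at least $1-3\delta$, we have $V_T<0$ and

$$R_T\le C_\sigma\sqrt{\beta T\Big(\min_{\theta\in\Theta_0}\gamma_T(\theta)+\log(NT/\delta)\Big)}.$$

For a compact Lipschitz family with $d_\Theta$ hyperparameters, the gap in (a) is $O(d_\Theta\log T)$. In comparison, [1, Lemma 6.2] has terms of order $\sqrt T$ in both the gap and the violation, and needs a correct model.

Under the assumptions of [1], the confidence bound of [20] gives (6) with $\beta$ of the order used there, up to a logarithm. Part (b) therefore removes the $T^{3/4}$ term from [1, Theorem 6.3]. Intersecting the confidence bounds would also remove it. The point of (b) is that a single set of weights delivers sharpness, calibration and regret.

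## 7 Discussion

Sharpness subject to calibration can be achieved online exactly when one Lagrange multiplier serves all data distributions. For intervals, this forces the Lagrangian to be the negative log-likelihood of an exponential-power family, up to constants. The resemblance between OSCBO and marginal likelihood noted in [1] is thus shared, in this sense, by every solvable criterion.

The results have limits. The horizon is known and calibration is one-sided, both as in [1]. BPA combines and rescales the models, so its interval need not come from a single hyperparameter. We have not optimized the dependence on $Z$. Finally, calibration on the trajectory does not certify optimism at unvisited points, so Theorem 6.4(b) still needs (6).

# Supplementary Materials

## A Proofs

Appendices A.1–A.3 prove the results of Section 4, and A.4–A.6 those of Section 6. We write $a=(m,w)$ for a point of $\mathbb R\times(0,\infty)$.

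### A.1 Proof of Lemma 4.1

The formula $v_P(m,w)=\int\varphi(|z|)\,wP(m+wz)\,dz-1$ shows that $v_P$ is smooth. Since $\mathbb P(|Y-m|<r)\le2r\|P\|_\infty$, we have

$$v_P(m,w)\ge(1-2r\|P\|_\infty)\,\varphi(r/w)-1\qquad(r>0). \tag{S1}$$

Together with (1), this makes $g_P$ finite. It is concave as an infimum of affine functions.

**Existence.** Taking $r$ small in (S1) gives $w_0,c_0>0$ with $v_P\ge c_0$ for $w\le w_0$. Also $v_P(0,w)\to-1$ as $w\to\infty$, so $g_P(\lambda)\to-\infty$ as $\lambda\to\infty$. At the other end, $\limsup_{\lambda\to0}g_P(\lambda)\le S(0+)$, while

$$g_P(\lambda)>S(0+)\quad\text{for all small }\lambda>0. \tag{S2}$$

This is trivial if $S(0+)=-\infty$. Otherwise it follows from $g_P(\lambda)\ge\min\{S(0+)+\lambda c_0,\,S(w_0)-\lambda\}$. Hence a maximizer exists.

**Uniqueness.** Suppose $g_P$ is constant on an open interval $I$. Fix $\lambda\in I$ and a minimizing sequence $a_k$ for $S+\lambda v_P$. Comparing with multipliers on both sides of $\lambda$ gives $v_P(a_k)\to0$. Thus $w_k\ge w_0$ eventually.

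Near-minimality gives $v_P(0,w_k)\ge v_P(a_k)-o(1)$, so $w_k$ is bounded. Then $m_k$ is bounded, because $\varphi(\infty)>1$. A limit point $a$ has $v_P(a)=0$ and minimizes $S+\lambda'v_P$ for every $\lambda'\in I$. So $S'(w)+\lambda'\partial_wv_P(a)=0$ for every $\lambda'\in I$, which contradicts $S'>0$.

**Continuity.** For fixed $\lambda$, the function $s\mapsto g_{(1-s)P+sQ}(\lambda)$ is finite, concave and upper semicontinuous on $[0,1]$, hence continuous. When concave functions converge pointwise to one with a unique maximizer, their maximizers converge. ∎

### A.2 Proof of Proposition 4.2

**An accounting inequality.** All our lower bounds draw $y_t$ from a law $P_t$, independently of everything the forecaster has seen. Suppose that constants $g_t$ and $\lambda_t>0$ satisfy $S+\lambda_tv_{P_t}\ge g_t$ everywhere. Let $v_t=\mathbb E\,\varphi(|y_t-m_t|/w_t)-1$. We may assume it is finite, since otherwise the cost is infinite.

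Let $A$ be a random variable, and let $E$ be an event on which some calibrated model has total sharpness at most $A$. Choose $L\ge\max_t(g_t+\lambda_t)$ with $|A|\le LT$.

Since $v_{P_t}\ge-1$, the truncation $\bar S=\min\{S,L\}$ also satisfies $\bar S+\lambda_tv_{P_t}\ge g_t$. Moreover $\sum_t\bar S(w_t)\le A+G_T^++2LT\,\mathbf 1_{E^c}$. Taking expectations gives

$$\mathbb E\,G_T^+\ge\sum_t(g_t-\lambda_tv_t)-\mathbb EA-2LT\,\mathbb P(E^c). \tag{S3}$$

**The two scenarios.** By Lemma 4.1, a nonconstant price takes three values $\lambda_-<\lambda_0<\lambda_+$, at densities $P_-,P_0,P_+$. Let $g_-^*,g_0^*,g_+^*$ be the corresponding maxima. Scenario $\pm$ uses $P_0$ in the first half of the rounds and $P_\pm$ in the second.

Put $\bar g_\pm=\sup_\lambda(g_{P_0}+g_{P_\pm})(\lambda)$. The two summands are concave with distinct unique maximizers. So there is $\varepsilon>0$ with $\bar g_\pm+4\varepsilon\le g_0^*+g_\pm^*$ for both signs.

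**The two models.** Let $\mathcal K_\pm\subset\mathbb R^2$ be the convex hull of the points

$$\big(S(w)+S(w'),\ v_{P_0}(a)+v_{P_\pm}(a')\big).$$

We claim that it meets the quadrant $\{(s,v):s<\bar g_\pm+\varepsilon,\ v<0\}$. Otherwise a line separates the two sets. Since $\mathcal K_\pm$ contains points with $v<0$, this gives $\lambda\ge0$ with $s+\lambda v\ge\bar g_\pm+\varepsilon$ on $\mathcal K_\pm$. For $\lambda>0$ this contradicts the definition of $\bar g_\pm$, and for $\lambda=0$ it contradicts (S2).

A point of the intersection is a finite mixture of pairs $(a,a')$. Model $\pm$ plays these $a$ in the first half and these $a'$ in the second, in the mixture proportions. Its total sharpness is at most $\frac T2(\bar g_\pm+\varepsilon)+O(1)$. By the law of large numbers, it is calibrated with probability $1-o(1)$ in scenario $\pm$. Both models are present in both scenarios, and the sequences are $K_0$-bounded for a fixed $K_0$.

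**Conclusion.** The quantity $u=\sum_{t\le T/2}v_t$ is the same in both scenarios. Choose the sign for which $(\lambda_0-\lambda_\pm)u\le0$. In that scenario,

$$\sum_t\lambda_tv_t=\lambda_\pm\mathbb EV_T+(\lambda_0-\lambda_\pm)u\le\lambda_+\mathbb EV_T^+.$$

Now (S3) gives $\mathbb EG_T^++\lambda_+\mathbb EV_T^+\ge\frac32\varepsilon T-o(T)$. ∎

### A.3 Proof of Theorem 4.3

Let $\lambda$ be the common price. Put $L_P=S+\lambda v_P$, and let $\mathcal M(P)$ be its set of minimizers.

**Step 1: $S$ is unbounded in both directions.** Suppose $S(0+)$ is finite. Given $w$, choose $P$ so concentrated near 0 that $v_P(0,w)\le-1/2$. By (S2),

$$S(0+)<g_P(\lambda)\le S(w)-\lambda/2,$$

which fails for small $w$. So $S(0+)=-\infty$, and (1) forces $\varphi(\infty)=\infty$.

Suppose $S(\infty)$ is finite. Then $g_P(\lambda)\le S(\infty)-\lambda$ for all $P$. Let $\lambda'=\lambda/3$, and choose $W$ with $S(W)\ge S(\infty)-\lambda'$. For $w\ge W$ we have $S+\lambda'v_P\ge S(\infty)-2\lambda'$. For $w\le W$, $r\ge1$ and $\|P\|_\infty\le1/(4r)$, inequality (S1) gives

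$$S+\lambda'v_P\ge\Big[S(w)+\frac{\lambda'}4\varphi(1/w)\Big]+\frac{\lambda'}4\varphi(r/W)-\lambda'.$$

The bracket is bounded below by (1), so the right side tends to infinity with $r$, uniformly in $w\le W$. A sufficiently spread-out $P$ therefore has $g_P(\lambda')>g_P(\lambda)$, a contradiction.

**Step 2: minimizers are stable.** Fix $P_0\in\mathcal P$. If $P\ge P_0/2$, then

$$L_P\ge S+\tfrac\lambda2(v_{P_0}+1)-\lambda.$$

By Step 1, (S1) and (1), the right side tends to infinity as $a$ leaves compact subsets of $\mathbb R\times(0,\infty)$. The same argument applies to any positive multiplier.

It follows that $\mathcal M(P_0)$ is nonempty and compact. Now fix $q_1,\dots,q_n\in\mathcal P$ and put $P_s=P_0+\sum_js_j(q_j-P_0)$ for $s\ge0$. As $s\to0$, $L_{P_s}\to L_{P_0}$ uniformly on compact sets, and the minimizers stay in a fixed compact set. So every open neighborhood of $\mathcal M(P_0)$ contains $\mathcal M(P_s)$ for all small $s$.

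**Step 3: every density has an exactly calibrated minimizer.** We first show that every $P$ has $a,a'\in\mathcal M(P)$ with

$$v_P(a)\le0\le v_P(a'). \tag{S4}$$

If $a_k$ minimizes $S+\lambda_kv_P$, then

$$g_P(\lambda)\ge g_P(\lambda_k)\ge g_P(\lambda)+(\lambda_k-\lambda)v_P(a_k).$$

Taking limit points as $\lambda_k\downarrow\lambda$ and as $\lambda_k\uparrow\lambda$ proves (S4).

Suppose $v_{P_0}$ has no zero on $\mathcal M(P_0)$. Then $|v_{P_0}|>2\delta$ on a relatively compact neighborhood $U$ of this set, for some $\delta>0$. Since $\varphi(0+)=0$, there are narrow bumps $q_1,\dots,q_n\in\mathcal P$ such that each point of $U$ has $v_{q_j}\le-1+\delta$ for some $j$. For small $s$ we have $\mathcal M(P_s)\subset U$, and $|v_{P_s}|>\delta$ on $U$.

The concave function $s\mapsto\min L_{P_s}$ is differentiable at some such $s$ with positive coordinates. There, every minimizer supplies the supergradient $\lambda(v_{q_j}-v_{P_0})_{j\le n}$, so this vector is the same at all minimizers.

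Take $a,a'$ from (S4) for $P_s$. The difference $v_q(a')-v_q(a)$ then has one common value for $q=P_0,q_1,\dots,q_n$, and hence also for $q=P_s$. For $q=P_s$ it exceeds $2\delta$. For the bump associated with $a'$ it is at most $\delta$. This is a contradiction.

**Step 4: a dimension count.** Define

$$J_P(a)=\big(v_P,\ \ w\,\partial_mv_P,\ \ wS'(w)+\lambda w\,\partial_wv_P\big)\in\mathbb R^3.$$

This map is $C^1$ in $a$ and respects mixtures in $P$. By Step 3, it vanishes somewhere on $\mathcal M(P)$, for every $P$.

Suppose that $\{J_q(a):q\in\mathcal P\}$ spans $\mathbb R^3$ for every $a\in\mathcal M(P_0)$. By compactness, there are $q_0=P_0,q_1,\dots,q_n$ whose vectors span $\mathbb R^3$ throughout an open set $U\supset\mathcal M(P_0)$. The map

$$(\mu,a)\mapsto\sum_j\mu_jJ_{q_j}(a)$$

is then a $C^1$ submersion on $\mathbb R^{n+1}\times U$. Its zero set is a $C^1$ manifold of dimension $(n+1)+2-3=n$. The projection of this manifold to $\mathbb R^{n+1}$ has Lebesgue measure zero.

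By Steps 2 and 3, however, the projection contains every positive $\mu$ whose ratios $\mu_j/\mu_0$, $j\ge1$, are small. This is a contradiction. Hence there are a point $a$ and a vector $\alpha\ne0$ with $\alpha\cdot J_q(a)=0$ for all $q\in\mathcal P$.

**Step 5: solving for $\varphi$ and $S$.** Put $\psi(z)=\varphi(|z|)-1$ and $\tilde q(z)=wq(m+wz)$. Then

$$v_q=\int\psi\tilde q,\qquad w\,\partial_mv_q=\int\psi\tilde q',\qquad w\,\partial_wv_q=\int\psi\,(z\tilde q)'.$$

The densities $\tilde q$ span $C_c^\infty(\mathbb R)$. So, in the sense of distributions,

$$\alpha_1\psi-\alpha_2\psi'+\alpha_3\big(wS'(w)-\lambda z\psi'\big)=0.$$

The distribution $\psi'$ is odd and nonzero, and the other terms are even. Thus $\alpha_2=0$, and then $\alpha_3\ne0$ because $\psi\ne0$.

It follows that $z\varphi'=p\varphi+b$ on $(0,\infty)$, for constants $p$ and $b$. The solutions are $cz^p-b/p$ if $p\ne0$, and $b\log z+c$ if $p=0$. By monotonicity, $\varphi$ equals such a solution at every point. The limits $\varphi(0+)=0$ and $\varphi(\infty)=\infty$ leave only $\varphi(z)=cz^p$ with $c,p>0$.

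Now $w\,\partial_wv_P=-p(v_P+1)$. At the calibrated minimizer of $P$ we therefore have

$$wS'(w)=\lambda p,\qquad w^p=c\min_m\mathbb E_P|Y-m|^p.$$

Rescaling $P$ makes this $w$ take every positive value. So $S(w)=\lambda p\log w+\text{const}$. ∎

### A.4 Proof of Theorem 6.1

The quantity $(y_t-m_t)/\rho_t$ is a convex combination of the quantities $(y_t-m_t^j)/\rho_t^j$. So the forecaster also satisfies (3), and Lemma 5.1 gives $V_T<0$.

Write $\ell_t^j$ for the loss of proposal $j$, and drop the index from $n_t$. A proposal of model $i$ with schedule $D_t$ has

$$\ell_t^j=p\log w_t^i+\log D_t-(n-1)\log(1-\zeta_t^i/D_t).$$

**Even proposals.** For $0\le u\le1/2$ we have $u\le-\log(1-u)\le u+u^2$. Hence, for $0\le\zeta\le Z$,

$$\Big|-(n-1)\log\Big(1-\frac{\zeta}{n+2Z}\Big)-\zeta\Big|\le\frac{3Z^2}{n}. \tag{S5}$$

Also $\sum_{n\le T}\log(n+2Z)\le T\log T-T+(1+2Z)(1+\log T)$. The even proposal of model $i$ therefore satisfies

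$$\sum_t\ell_t^j-T\log T\le p\sum_t\log w_t^i+V_T^i+6Z^2(1+\log T). \tag{S6}$$

**Tracking proposals.** Let model $i$ be calibrated, so that $b_{t+1}^i=b_t^i-\zeta_t^i\ge2Z$ for all $t$. Define $H(n,b)=n\log n+nh(b/n)$ and $H(0,b)=0$. Omitting indices, we bound

$$\Delta=\log D-(n-1)\log(1-\zeta/D)+H(n-1,b-\zeta)-H(n,b).$$

Suppose first that $b\ge n$ and $b-\zeta\ge n-1$. Then $D=b$, and the two values of $H$ are $(n-1)\log(b-\zeta)$ and $n\log b$. So $\Delta=0$.

Otherwise $n>2Z$ and $x:=b/n\le3/2$. Put $k=n-1\ge2$, and let $h,h',h''$ without arguments be evaluated at $x$. Substituting $D=n/h'$ gives

$$\Delta=-\log h'-h-k\log\Big(1+\frac{1-h'\zeta}{k}\Big)+k\Big[h\Big(x+\frac{x-\zeta}{k}\Big)-h\Big].$$

The argument of the second logarithm is $(n/k)(1-\zeta/D)\ge1/2$. We use three facts: $-\log(1+s)\le-s+s^2/2+|s|^3$ for $s\ge-1/2$; the function $h''$ is 2-Lipschitz; and $|1-h'\zeta|,|x-\zeta|\le2Z$. They give

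$$\Delta\le\big[xh'-1-\log h'-h\big]+\frac{(1-h'\zeta)^2+h''\cdot(x-\zeta)^2}{2k}+\frac{11Z^3}{k^2}.$$

For $x\ge1$, the first two terms vanish. For $x=1-\delta$ with $0<\delta<1$, the first term is

$$\delta-\delta^2/2-\log(1+\delta)\le-\delta^3/6.$$

The numerator of the second term is $\delta(1-\zeta)\big[(1-h'\zeta)+(x-\zeta)\big]\le4Z^2\delta$. Since $-\delta^3/6+2Z^2\delta/k\le\frac83Z^3k^{-3/2}$, we obtain $\Delta\le14Z^3k^{-3/2}$.

Now sum over the rounds. Using $\sum_{k\ge2}k^{-3/2}\le2$ and $H(T,T+2Z)\le T\log T+2Z$, we get

$$\sum_t\ell_t^j-T\log T\le p\sum_t\log w_t^i+30Z^3. \tag{S7}$$

**Aggregation for $p>1$.** Use the coordinates $u=1/\rho$ and $z=(y_t-m)/\rho$, in which BPA averages linearly. Then

$$e^{-\eta\ell_t}=u^{1/\kappa}F(z)^{1-1/\kappa},\qquad F(z)=(1-|z|^p)^\nu,\qquad\nu=\frac{(n-1)(p-1)}{2pZ}.$$

The function $F$ is $C^1$ on $(-1,1)$, and for $z\ne0$,

$$F''(z)=\nu p|z|^{p-2}(1-|z|^p)^{\nu-2}\big[(\nu p-1)|z|^p-(p-1)\big].$$

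This is nonpositive on the region (3). A weighted geometric mean of positive concave functions is concave, so

$$e^{-\eta\ell_t(m_t,\rho_t)}\ge\sum_j\pi_t^je^{-\eta\ell_t^j}.$$

Multiplying over $t$ gives

$$\sum_t\ell_t(m_t,\rho_t)\le\min_j\sum_t\ell_t^j+p\kappa\log(2N). \tag{S8}$$

Lemma 5.1 and (S8) yield (4) by (S7), and (5) by (S6).

**Aggregation for $p\le1$.** In each round, the losses of the even proposals lie in an interval of length $L=2\log K+2Z$. By [14, Theorem 2.2],

$$\sum_t\sum_j\pi_t^j\ell_t^j-\min_j\sum_t\ell_t^j\le\frac{\log N}{\eta}+\frac{\eta L^2T}{8}.$$

The sampled loss differs from the first sum by a martingale with second moment at most $L^2T$. Take $\eta=L^{-1}\sqrt{8\log N/T}$, and apply (S6) and Lemma 5.1. ∎

### A.5 Proof of Theorem 6.2

**Upper bounds.** Theorem 6.1 covers the log–power criteria. For any other criterion, announce the constant pair $(0,W)$ with $\varphi(K/W)\le1$. Then $V_T\le0$ and $G_T^+=O(T)$.

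**Lower bound for the other criteria.** By Theorem 4.3 the price is not constant. Apply Proposition 4.2, duplicating models if $N>2$.

**Lower bound for $p>1$.** Let the $y_t$ be independent uniform signs. Then $\mathbb E|y_t-m|^p\ge1$ for all $m$. Since $\log w+(w^{-p}-1)/p\ge0$, inequality (S3) applies with $\lambda_t=1/p$ and $g_t=0$.

Let $k=\lfloor\log_2N\rfloor\le T$. In the first $k$ rounds, the models' centers enumerate all sign patterns, with half-width $1/2$. Afterwards all models announce $(0,1)$. The model with the correct pattern is calibrated and has total sharpness $-k\log2$. Hence

$$\mathbb EG_T^++\tfrac1p\mathbb EV_T^+\ge k\log2\ge\tfrac12\log N.$$

**Lower bound for $p\le1$.** Let all outcomes and all model centers be independent and uniform on $\{0,2^{1/p}\}$. Subadditivity of $|\cdot|^p$ gives $\mathbb E|y_t-m|^p\ge1$ for all $m$. So (S3) again applies with $\lambda_t=1/p$ and $g_t=0$.

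The variables $|y_t-m_t^i|^p-1$ are independent uniform signs. Let $\tau=\lceil T^{2/3}\rceil$. Let $X_i$ be their sum over the first $T-\tau$ rounds, and $X_i'$ their sum over the rest.

Model $i$ uses half-width 1 in the first $T-\tau$ rounds. It then uses $(1-x_i)^{-1/p}$, where $x_i$ is $(X_i+T^{2/5})/\tau$ clipped to $[-\frac12,\frac12]$.

Let $E$ be the event that no clipping occurs and $|X_i'|\le T^{2/5}/2$ for all $i$. For fixed $N$, Hoeffding's inequality makes $\mathbb P(E^c)$ smaller than every power of $1/T$. On $E$,

$$V_T^i=-T^{2/5}+(1-x_i)X_i'\le0,\qquad p\sum_t\log w_t^i\le X_i+T^{2/5}+\tau x_i^2.$$

Let $A=\min_i\sum_t\log w_t^i$. Since $\mathbb E\,\tau x_i^2=O(T^{1/3})$, we have $p\,\mathbb EA\le\mathbb E\min_iX_i+o(\sqrt T)$.

By the central limit theorem and uniform integrability, $T^{-1/2}\mathbb E\min_iX_i$ tends to the expected minimum of $N$ independent standard Gaussians. This is at most $-c\sqrt{\log N}$ for an absolute constant $c>0$. Inequality (S3) completes the proof. ∎

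### A.6 Proof of Theorem 6.4

**Part (a).** With clipped centers, $Z=\max\{1,(2Y/\sigma)^p\}$ is a valid bound.

If two kernels differ by at most $T^{-4}$, their Gram matrices differ by at most $T^{-3}$ in operator norm. The regularized inverses have norm at most $\sigma^{-2}$. The kernel vectors and the observation vector have norms at most $\sqrt T$ and $Y\sqrt T$. By the resolvent identity, the posterior means and variances differ by $O(T^{-2})$.

Since $w_t^\theta\ge\sigma$, passing from $\theta$ to its nearest net point changes $\sum_t\log w_t^\theta+V_T^\theta/p$, computed with clipped centers, by $O(1/T)$. Clipping can only decrease $V_T^\theta$. So (5) gives, for every $\theta\in\Theta$,

$$\sum_t\log w_t\le\sum_t\log w_t^\theta+V_T^\theta/p+C\log(NT).$$

Integrating against any feasible $\xi$ proves (a).

**Part (b).** Define

$$e_t=\frac{\epsilon_t}{\sigma\beta^{1/2}},\qquad s_t^\theta=\log\frac{w_t^\theta}{\sigma\beta^{1/2}}\ge0,\qquad d_t^\theta=\frac{f(x_t)-m_t^\theta}{w_t^\theta}.$$

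The standardized residual is $z_t^\theta=e_t\exp(-s_t^\theta)+d_t^\theta$. The variables $e_t$ are conditionally $\frac12$-sub-Gaussian. With probability at least $1-\delta$, all of them satisfy $e_t^2\le\frac12$.

We work on this event and on (6). Then $(d_t^\theta)^2\le1-\exp(-2s_t^\theta)\le\min\{1,2s_t^\theta\}$, so $|z_t^\theta|\le2$. Thus $Z=4$ is valid and $V_T<0$. If the bound $Z$ is ever exceeded off these events, the algorithm may continue arbitrarily.

Define $s_t$ by $\exp(-s_t)=\sum_\theta\pi_t^\theta\exp(-s_t^\theta)$. Put $d_t=\sum_\theta\pi_t^\theta d_t^\theta$ and $z_t=e_t\exp(-s_t)+d_t$. Fix $\theta\in\Theta_0$ minimizing $\gamma_T$. By (S8) and (S5),

$$\sum_t(2s_t+z_t^2)\le\sum_t\big(2s_t^\theta+(z_t^\theta)^2\big)+C\log(NT).$$

Let $\Delta_t=\exp(-s_t^\theta)d_t^\theta-\exp(-s_t)d_t$, which is predictable. Expanding the squares and using $e_t^2(1-\exp(-2s_t))\le s_t$ gives

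$$(z_t^\theta)^2-z_t^2\le s_t+2e_t\Delta_t+(d_t^\theta)^2-d_t^2.$$

By the exponential supermartingale inequality, with probability at least $1-\delta$,

$$\sum_t2e_t\Delta_t\le\tfrac12\sum_t\Delta_t^2+\log\tfrac1\delta\le\sum_t\big((d_t^\theta)^2+d_t^2\big)+\log\tfrac1\delta.$$

Combining the last three displays gives

$$\sum_ts_t\le6\sum_ts_t^\theta+C\log(NT/\delta)\le6\gamma_T(\theta)+C\log(NT/\delta).$$

The function $v\mapsto1-(1+v/\sigma^2)^{-1/2}$ is concave, so it is at least $c_\sigma v$ on $[0,1]$ for some $c_\sigma>0$. Therefore

$$s_t\ge1-\exp(-s_t)\ge c_\sigma\sum_{\theta'}\pi_t^{\theta'}\sigma_{t-1}^2(x_t;\theta').$$

By (6) and the choice of $x_t$, the regret in round $t$ is at most $2\beta^{1/2}\sum_{\theta'}\pi_t^{\theta'}\sigma_{t-1}(x_t;\theta')$. The Cauchy–Schwarz inequality now gives $R_T\le2\big(\beta T\sum_ts_t/c_\sigma\big)^{1/2}$, which is the claimed bound. ∎
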